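# Normalized Variance Inflation in Thompson Sampling: Log-Free and Sharp Regret Tails at All Horizons at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Simchi-Levi showed that Gaussian Thompson Sampling with adaptive variance inflation (TS-VI) has an exponentially decaying regret tail at each fixed horizon $T$, beyond a threshold of order $\sqrt{KT\ln K\ln T}$. We divide their sampling variance by a logarithmic factor and prove a stronger guarantee. With probability at least $1-\delta$, the regret is $O(\sqrt{KT}\ln(e/\delta))$ *simultaneously for all horizons $T$*. The bound has no factor $\ln K$, $\ln T$ or $\ln\ln T$, and the policy is given neither $T$, nor $\delta$, nor the sub-exponential noise parameters. For Gaussian rewards we determine the exact tail exponent. No policy with the same asymptotic regret budget has a better one, even if it knows the horizon. We also show that a change to TS-VI is needed: its factor $\sqrt{\ln K}$ can be removed, but its factor $\sqrt{\ln T}$ cannot.

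## 1 Introduction

In a stochastic multi-armed bandit, a decision maker repeatedly chooses among $K$ arms with unknown mean rewards. Thompson Sampling (TS) draws one posterior sample per arm and pulls the arm with the largest sample. Its expected regret is small [1]. However, like other policies with logarithmic regret, it can neglect the best arm for a long time with a probability that decays slowly [5, 15].

Zhu and Simchi-Levi [19] address this by inflating the sampling variance. Their main theorem states that the resulting policy, TS-VI, satisfies

$$
\sup_\mu\mathbb P(R(T)>x)\le \exp\Big(-\frac{x}{CM_0\sqrt{KT}}\Big)\qquad\text{for }x\ge cM_0\sqrt{KT\ln K\ln T}. \tag{1}
$$

Here $R(T)$ is the regret, and $M_0$ depends on the noise and on one tuning parameter. They ask whether the logarithms can be removed. Lee and Oh [14] have since obtained the log-free rate $\sqrt{KT}\ln(1/\delta)$ with a deterministic index policy tuned to the horizon.

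Both rates concern a horizon fixed in advance. An experiment that is monitored continuously, or stopped in response to its data, calls for a bound on the whole regret path. A union bound over dyadic horizons provides one, at the cost of a factor $\ln\ln T$. This leads to our question:

*Can one policy keep the optimal log-free regret tail at every horizon simultaneously?*

### 1.1 Our contributions

The answer is yes. The policy, **Thompson Sampling with Normalized Variance Inflation (TS-NVI)**, differs from Gaussian TS only in its sampling variance.

**Safety at all horizons.** The random variable $\sup_T R(T)/\sqrt{KT}$ has an exponential tail whose constants do not depend on $K$ or on the arm means (Theorem 1). This removes both logarithms from (1) and moves the supremum over $T$ inside the probability. To our knowledge, such a bound was not known for any bandit policy.

**The exact tail exponent.** For Gaussian rewards, the leading constant in our tail bound is exact. It matches a lower bound for all policies with the same asymptotic regret budget, including those that know the horizon (Theorem 4).

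**The regret of TS-VI.** For the unmodified policy we lower the threshold in (1) to order $\sqrt{KT\ln T}$ (Theorem 2). This order is attained on every instance with a unique best arm (Theorem 3).

### 1.2 Other Related Work

**Regret tails.** Simchi-Levi, Zheng and Zhu [15] obtained light regret tails from exploration bonuses proportional to $1/n$, where $n$ is the pull count. In [16] they reach expected regret $O(\sqrt{KT\ln K})$ and treat both known and unknown horizons. The closest bound to ours is Theorem 1 of Lee and Oh [14]. For $\sigma$-sub-Gaussian noise and the bonus $b/n$, it gives

$$
R(T)\le \frac{\sigma^2T}{b}\ln\frac4\delta+\frac32bK+\sum_k\Delta_k \tag{2}
$$

with probability $1-\delta$, where the $\Delta_k$ are the gaps. The rate $\sqrt{KT}$ requires $b$ to be tuned to $T$. Guarantees over all horizons appear in the uniform-PAC framework [3], with iterated logarithms and with $\delta$ as an input.

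**Minimax policies and variants of TS.** Expected regret $O(\sqrt{KT})$ is attained by MOSS [2] and its anytime version [4]. It is also attained by versions of TS that clip the samples [8] or often replace them by empirical means [9]. These policies have logarithmic instance-dependent regret, which is incompatible with light tails [15]. Our normalization resembles the exploration function of Lai [11]. Variance inflation is used for inference in [6, 18], and the pull counts of ordinary TS are analyzed in [7].

We write $\wedge$ and $\vee$ for minimum and maximum, $x_+=x\vee0$, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The letter $C$ denotes an absolute constant, and a subscripted constant depends only on its subscript. Both may change from line to line.

## 2 Model and Setup

There are $K\ge2$ arms with means $\mu_1,\dots,\mu_K$. Let $\mu_*=\max_k\mu_k$ and $\Delta_k=\mu_*-\mu_k$. As in [19], $\Gamma$ is the set of mean vectors whose gaps are at most $1$. In round $t$ the policy pulls an arm $a_t$ and observes $\mu_{a_t}+\xi_t$. Put

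$$
n_{t,k}=\sum_{s<t}\mathbb 1\{a_s=k\},\qquad S_{t,k}=\sum_{s<t}\xi_s\mathbb 1\{a_s=k\},\qquad \hat\mu_{t,k}=\mu_k+\frac{S_{t,k}}{n_{t,k}}.
$$

Let $\mathcal F_t$ contain all samples, actions and rewards through round $t$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_{t-1}$.

The noise is $(\sigma,\nu)$-sub-exponential, with $\sigma>0$ and $\nu\ge0$. This means that, given $\mathcal F_{t-1}$ and the policy's randomization in round $t$, the expectation of $e^{\lambda\xi_t}$ is at most $e^{\lambda^2\sigma^2/2}$ for $|\lambda|<1/\nu$. The independent noise of [19] is a special case. For a tuning parameter $\sigma_0>0$, define

$$
v=\sigma^2\vee2\nu,\qquad M=1+\sigma_0+v/\sigma_0 .
$$

The constant in (1) is $M_0=1\vee\sigma_0\vee(\sigma\vee\nu)^2/\sigma_0$. We have $M\le4M_0$ unless $\sigma^2\vee\sigma_0<\nu<1$. In that range $M$ involves $\nu/\sigma_0$ instead of $\nu^2/\sigma_0$, as does estimate (14) in the proof in [19].

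### 2.1 Evaluation metric

The regret and its largest normalized value are

$$
R(T)=\sum_{t=1}^T\Delta_{a_t},\qquad Q=\sup_{T\ge1}\frac{R(T)}{\sqrt{KT}} .
$$

Following [19], we use *efficiency* for bounds on the mean, *safety* for bounds on the tail, and *robustness* for their persistence under mis-specification. We apply all three criteria to $Q$.

### 2.2 Thompson Sampling with normalized variance inflation

Let

$$
b_t=\sigma_0\sqrt{t/K},\qquad L(t,n)=1+\ln\frac{t}{n\vee\sqrt t}.
$$

**Algorithm 1 (TS-NVI).** The inputs are $K$ and $\sigma_0$. Pull each arm once. Then, for $t=K+1,K+2,\dots$:

1. Draw fresh independent standard normal variables $Z_{t,k}$ and set
$$
X_{t,k}=\hat\mu_{t,k}+\frac{b_t}{n_{t,k}\sqrt{2L(t,n_{t,k})}}\,Z_{t,k}.
$$
2. Pull $a_t=\arg\max_kX_{t,k}$ and observe its reward.

Replacing $L$ by the constant $1/2$ gives TS-VI.

The normalization offsets the effect of repeated sampling. An arm pulled $n$ times in $t$ rounds has been sampled about $t/n$ times per pull. The largest of that many standard normal variables is about $\sqrt{2\ln(t/n)}$. The floor $\sqrt t$ helps an arm with very few pulls recover from an unlucky reward.

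## 3 Within-experiment regret

### 3.1 Main results

**Theorem 1 (Regret at all horizons).** *For each $\alpha\in(0,1]$ there are constants $C_\alpha,\gamma_\alpha>0$ with the following property. Let $K\ge2$, $\mu\in\Gamma$, $\sigma_0>0$ and $u\ge0$. With probability at least $1-e^{-u}$, TS-NVI satisfies, for all $T\ge1$ simultaneously,*

$$
R(T)\le C_\alpha M\sqrt{KT}+\Big((1+\alpha)\frac{v}{2\sigma_0}\sqrt{KT}+C_\alpha T^{1/2-\gamma_\alpha}\Big)u. \tag{3}
$$

*In particular, there is an absolute constant $C$ such that*

$$
\sup_{\mu\in\Gamma}\mathbb P\Big(\exists\,T\ge1:\ R(T)>x\sqrt{KT}\Big)\le\exp\Big(-\frac{x}{CM}\Big)\qquad\text{for all }x\ge CM. \tag{4}
$$

**Theorem 2 (The unmodified policy).** *TS-VI satisfies (3), with the same probability and for all $T$ simultaneously, after $C_\alpha\sigma_0\sqrt{KT\ln T}$ is added to the right side.*

The proofs, given in Appendix A, overcome two obstacles.

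The first is the law of the iterated logarithm. An arm that is pulled often will eventually be underestimated by any fixed number of standard errors. We therefore group the gaps into geometric levels. Regret from underestimation at the $\ell$-th *occupied* level requires $\ell$ better arms to be underestimated together. This costs a probability $e^{-\ell x}$ in place of $e^{-x}$, so the union bound over levels converges, whatever their number. The use of good but sub-optimal arms is in the spirit of [12].

The second is the smaller variance. The sample of a good arm need not be optimistic with constant probability, which the argument of [19] relies on. We instead use the odds comparison of Agrawal and Goyal [1] inside a supermartingale. This bounds the total number of rounds that an underestimated arm needs to recover.

### 3.2 Implications

**Efficiency.** Integrating (4) gives $\mathbb EQ^2\le CM^2$. Hence $\mathbb ER(T)\le CM\sqrt{KT}$ for every $T$, which is the minimax order. More generally, for *any* random horizon $\tau$, even one chosen in hindsight, Cauchy–Schwarz gives

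$$
\mathbb ER(\tau)\le\sqrt K\,\mathbb E[Q\sqrt\tau]\le CM\sqrt{K\,\mathbb E\tau}.
$$

**Safety.** The order in (4) is optimal even at a single horizon. Suppose a policy has expected regret at most $B\sqrt{(K-1)T}$ on all unit-variance Gaussian instances in $\Gamma$. By [13, Theorem 17.1], for each $\delta\in(0,1)$ there is such an instance on which, with probability at least $\delta$,

$$
R(T)\ge\frac14\min\Big\{T,\ \frac{\sqrt{(K-1)T}}{B}\ln\frac1{4\delta}\Big\}.
$$

Bound (3) also shows that increasing $\sigma_0$ makes the far tail lighter, which (1) does not show for large $\sigma_0$. For sub-Gaussian noise, its leading coefficient of $u$ is $(1+\alpha)\sigma^2T/(2b_T)$. Up to the factor $1+\alpha$, this is half the coefficient in (2) at $b=b_T$.

**Robustness.** Theorem 1 holds for every $\sigma_0$, and the policy does not use $(\sigma,\nu)$. Efficiency at all horizons needs no exponential moments at all.

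**Proposition 1 (Finite variance).** *Suppose instead that the successive rewards of each arm are i.i.d. with variance at most $\sigma^2$, independently across arms. Then TS-NVI satisfies $\mathbb EQ\le C(1+\sigma_0+\sigma^2/\sigma_0)$ for every $\mu\in\Gamma$.*

## 4 Long-run behavior

This section shows that Theorems 1 and 2 are sharp. Define $\beta_t=b_t$ for TS-NVI, and $\beta_t=b_t\sqrt{\ln t}$ for TS-VI.

### 4.1 Main results

**Theorem 3 (Long-run allocation).** *Fix an instance of the model of Section 2. Under either policy, every sub-optimal arm $k$ satisfies $n_{T+1,k}\Delta_k/\beta_T\to1$ as $T\to\infty$, almost surely and in $L^1$.*

**Theorem 4 (Exact tail exponent).** *Fix $K\ge2$, $\rho>0$ and $c\in(0,1/2)$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$.*

*(i) Suppose that a policy, which may depend on $T$, satisfies $\limsup_T\mathbb ER(T)/\sqrt T\le\rho$ for each $\mu\in\Gamma$. Then*

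$$
\liminf_{T\to\infty}\frac1{\sqrt T}\ln\sup_{\mu\in\Gamma}\mathbb P(R(T)>cT)\ge-\frac{2c\rho}{(K-1)\sigma^2}. \tag{5}
$$

*(ii) TS-NVI with $\sigma_0=\rho\sqrt K/(K-1)$ satisfies the hypothesis of (i). For this policy the limit in (5) exists and equals the right side. Moreover,*

$$
\lim_{x\to\infty}\frac1x\ln\sup_{\mu\in\Gamma}\mathbb P(Q>x)=-\frac{2\sigma_0}{\sigma^2}.
$$

Part (i) is the change-of-measure argument of [5, 13, 16] with its constant tracked. The new part is (ii).

### 4.2 Implications

**Efficiency.** On every instance with a unique best arm, TS-VI has

$$
\mathbb ER(T)\sim(1-1/K)\,\sigma_0\sqrt{KT\ln T}.
$$

Together with Theorem 2, this settles which logarithms can be removed from (1). For TS-NVI the corresponding value is $(1-1/K)\sigma_0\sqrt{KT}$.

**Safety.** For each regret budget $\rho$, TS-NVI attains the best exponent available to any policy. Its randomization and its ignorance of the horizon cost nothing in this exponent.

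## 5 Conclusion

Normalizing the inflated variance gives Gaussian TS an optimal log-free regret tail at all horizons simultaneously, with an exact exponent for Gaussian rewards. Two questions remain.

**Constants at moderate confidence.** We have not optimized $C_\alpha$ or evaluated the policy numerically. We do not know the smallest achievable worst-case value of $\mathbb EQ$.

**Structured models.** Our proof uses the fact that different arms are estimated from different observations. A version for linear bandits would need a replacement for this step.

## References

[1] S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*, 64(5), 2017.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[3] C. Dann, T. Lattimore, and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

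[4] R. Degenne and V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*, 2016.

[5] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595.

[6] B. Halder, S. Pan, and K. Khamaru. Stable Thompson sampling: Valid inference via variance inflation. arXiv:2505.23260.

[7] Q. Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

[8] T. Jin, P. Xu, J. Shi, X. Xiao, and Q. Gu. MOTS: Minimax optimal Thompson sampling. *ICML*, 2021.

[9] T. Jin, P. Xu, X. Xiao, and A. Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. *NeurIPS*, 2022.

[10] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

[11] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15(3), 1987.

[12] T. Lattimore. Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, 19, 2018.

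[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] H. Lee and M. Oh. Unified framework of distributional regret in multi-armed bandits and reinforcement learning. arXiv:2605.05102.

[15] D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.

[16] D. Simchi-Levi, Z. Zheng, and F. Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

[17] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[18] S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014.

[19] F. Zhu and D. Simchi-Levi. Adaptive variance inflation in Thompson sampling: Efficiency, safety, robustness, and beyond. *NeurIPS*, 2025.

## A Proof of Results

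We treat the two policies together. We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^u$ with probability at most $e^{-u}$.

For $y\in(0,1]$ define

$$
D_k^\pm(y)=\frac{2y}{v}\,\sup_{t\ge1}\big(\pm S_{t,k}-y\,n_{t,k}\big)\ \ge0 .
$$

The first lemma extends the usual line-crossing bound, such as [19, Lemma 4], to several arms.

**Lemma 1.** *Fix a sign, a set $J$ of arms, and slopes $y_k\in(0,1]$. Write $D_k=D_k^\pm(y_k)$. For all $x_k\ge0$, $\omega\in(0,1)$ and $u\ge0$,*

$$
\mathbb P(D_k>x_k\text{ for all }k\in J)\le \exp\Big(-\sum_{k\in J}x_k\Big), \tag{6}
$$

$$
\mathbb P\Big(\omega\sum_{k\in J}D_k>u+|J|\ln\frac1{1-\omega}\Big)\le e^{-u}. \tag{7}
$$

**Proof of Lemma 1.** Let $\lambda_k=2y_k/v$, so that $\lambda_k\le1/\nu$. By Fatou's lemma, the noise assumption extends to $|\lambda|=1/\nu$ when $\nu>0$. When arm $k$ is pulled, the conditional expectation of $e^{\lambda_k(\pm\xi_t-y_k)}$ is therefore at most $e^{\lambda_k^2v/2-\lambda_ky_k}=1$.

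For each $k\in J$, freeze the process $\exp(\lambda_k(\pm S_{t,k}-y_kn_{t,k}))$ when it first exceeds $e^{x_k}$. At most one of these processes moves in each round, so their product is a supermartingale. On the event in (6), the product eventually reaches $\exp(\sum_kx_k)$. This proves (6).

Next write $e^{\omega D_k}=\int_{\mathbb R}\omega e^{\omega x}\mathbb 1\{D_k>x\}\,dx$. Apply Tonelli's theorem and (6), dropping the constraints with negative $x$. We obtain

$$
\mathbb E\,e^{\omega\sum_kD_k}\le\Big(\int_{\mathbb R}\omega e^{\omega x-x_+}dx\Big)^{|J|}=(1-\omega)^{-|J|}.
$$

Markov's inequality gives (7). □

**Levels.** Fix $\varepsilon\in(0,1/4]$ and put $\eta=\varepsilon^2/6$. We may assume that some gap is positive. Set $d_0=0$, and let $d_\ell$ be the smallest gap exceeding $(1+\varepsilon)d_{\ell-1}$, for as long as one exists. This defines $d_1<\dots<d_m$ with $m<K$. Every positive gap lies in some interval $[d_\ell,(1+\varepsilon)d_\ell]$.

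For $0\le\ell\le m$, choose an arm $j_\ell$ with gap $d_\ell$. These arms are distinct. For $1\le\ell\le m$ put

$$
g_\ell=d_\ell-d_{\ell-1},\qquad \theta_\ell=\mu_*-d_\ell+\varepsilon g_\ell,\qquad N_\ell(T)=\#\{K<t\le T:\max_kX_{t,k}<\theta_\ell\}.
$$

The thresholds $\theta_\ell$ decrease in $\ell$, and $\frac{\varepsilon}{1+\varepsilon}d_\ell\le g_\ell\le d_\ell$.

Call $t>K$ an *overestimation round* if $\Delta_{a_t}>0$ and $X_{t,a_t}\ge\mu_{a_t}+3\eta\Delta_{a_t}$. Let $R^+(T)$ be the regret from such rounds up to time $T$.

Suppose that $t>K$, $a_t=k$ and $d_i\le\Delta_k\le(1+\varepsilon)d_i$ with $i\ge1$. If $X_{t,k}\ge\theta_i$, then

$$
X_{t,k}-\mu_k\ge\varepsilon g_i\ge\frac{\varepsilon^2\Delta_k}{(1+\varepsilon)^2}\ge3\eta\Delta_k,
$$

so $t$ is an overestimation round. Otherwise $t$ is counted by each of $N_1,\dots,N_i$, and its regret is at most $(1+\varepsilon)\sum_{\ell\le i}g_\ell$. Hence

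$$
R(T)\le K+R^+(T)+(1+\varepsilon)\sum_{\ell=1}^mg_\ell N_\ell(T). \tag{8}
$$

The reward noise will enter only through the following variables, none of which depends on $T$:

$$
U=\sum_{k:\Delta_k>0}D_k^+(\eta\Delta_k),\qquad V_\ell=\min_{0\le i<\ell}D^-_{j_i}\big((1-2\varepsilon)g_\ell\big).
$$

Lemmas 2–4 use no assumption on the noise, and they hold for any value $v>0$ in the definition of $D_k^\pm$.

**Lemma 2 (Overestimation).** *For $u\ge0$, with probability at least $1-e^{-u}$, all $T>K$ satisfy*

$$
R^+(T)\le\eta^{-1}\sqrt{vTU}+6\eta^{-1}K\beta_T+2+u .
$$

**Proof of Lemma 2.** In an overestimation round, write $k=a_t$, $n=n_{t,k}$ and $L=L(t,n)$. Then $S_{t,k}+b_tZ_{t,k}/\sqrt{2L}\ge3\eta\Delta_kn$. So at least one of the following holds:

- (a) $S_{t,k}\ge2\eta\Delta_kn$;
- (b) $\eta\Delta_kn\le2\beta_t$;
- (c) $\eta\Delta_kn>2\beta_t$ and $Z_{t,k}\ge y\sqrt{2L}$, where $y=\eta\Delta_kn/b_t$.

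Different pulls of an arm have different values of $n\ge1$. Case (a) implies $n\le vD_k^+(\eta\Delta_k)/(2\eta^2\Delta_k^2)$. The number $A_k$ of such pulls of arm $k$ up to time $T$ obeys the same bound. Since $\sum_kA_k\le T$, Cauchy–Schwarz gives

$$
\sum_k\Delta_kA_k\le\Big(T\sum_k\Delta_k^2A_k\Big)^{1/2}\le\eta^{-1}\sqrt{vTU}.
$$

Case (b) contributes at most $2\beta_T/\eta$ to the regret of each arm.

For a fixed arm $k$ with $\eta\Delta_kn>2\beta_t$, event (c) has conditional probability at most $e^{-y^2L}$. For TS-VI this is at most $t^{-2}$. For TS-NVI we have $y>2$, and so

$$
\Delta_ke^{-y^2L}\le\Delta_ke^{-y^2}\Big(\frac{n\vee\sqrt t}{t}\Big)^4\le\frac{\Delta_kn}{t}e^{-y^2}+\frac1{t^2}\le\frac{b_t}{\eta t}+\frac1{t^2}.
$$

The last step uses $\Delta_kn=yb_t/\eta$ and $ye^{-y^2}\le1$.

Let $Y_t\in[0,1]$ be the regret in round $t$ from case (c). We have $\sum_{t\le T}b_t/t\le2b_T\le2\beta_T$ and $\sum_{t>K}t^{-2}\le1/K$. Summing over arms and rounds gives

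$$
\sum_{K<t\le T}\mathbb E_tY_t\le2K\beta_T/\eta+1.
$$

Because $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_t(Y_t-2\mathbb E_tY_t)$ is a supermartingale. Thus, with probability at least $1-e^{-u}$, we have $\sum_{K<t\le T}Y_t\le4K\beta_T/\eta+2+u$ for all $T$. Adding the three cases finishes the proof. □

**Lemma 3 (Recovery).** *Fix an arm $j$, numbers $\theta\in\mathbb R$, $h>0$, $u\ge0$, and integers $1\le\tau\le T$. Call a round $t>K$ eligible if $\tau\le t\le T$ and*

$$
n_{t,j}(\theta+h-\hat\mu_{t,j})\le(1-\varepsilon)b_\tau .
$$

*With probability at least $1-e^{-u}$, the number of eligible rounds with $\max_kX_{t,k}<\theta$ is at most*

$$
\varepsilon\tau+C_\varepsilon\big(b_T/h+T^{(1-\varepsilon)/2}u\big).
$$

**Proof of Lemma 3.** Eligibility is determined by $\mathcal F_{t-1}$. In an eligible round write $n=n_{t,j}$ and $L=L(t,n)$. Then $\mathbb P_t(X_{t,j}<\theta)=\Phi(z)$, where

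$$
z\le\sqrt{2L}\ \frac{(1-\varepsilon)b_\tau-nh}{b_t}.
$$

We first bound the odds $\Phi(z)/\bar\Phi(z)$ by a deterministic function $w(n)$. Put $n_0=2b_T/h$ and $\psi(n)=1\vee(\frac\tau n\wedge\sqrt\tau)$.

Suppose $n\le n_0$. For both policies,

$$
L\le1+\ln\Big(\frac tn\wedge\sqrt t\Big)\le1+\ln\frac t\tau+\ln\psi(n).
$$

Since $1+\ln x\le x$ and $\tau\le t$, it follows that $L\tau/t\le1+\ln\psi(n)$. Hence $z_+^2/2\le(1-\varepsilon)^2(1+\ln\psi(n))$. The Gaussian tail satisfies $1/\bar\Phi(z)\le C_\varepsilon e^{(1+\varepsilon)z_+^2/2}$, and $(1+\varepsilon)(1-\varepsilon)^2\le1-\varepsilon$. So the odds are at most $w(n):=C_\varepsilon\psi(n)^{1-\varepsilon}$.

Suppose $n>n_0$. Then $b_\tau\le nh/2$, and $2L\ge1$ gives $z\le-n/n_0$. The odds are at most $2\Phi(-n/n_0)\le w(n):=e^{-n^2/(2n_0^2)}$.

Comparing sums with integrals, and then using Young's inequality, we get

$$
\sum_{n\ge1}w(n)\le C_\varepsilon\big(n_0+\tau^{1-\varepsilon}n_0^\varepsilon\big)\le\frac{\varepsilon\tau}4+C'_\varepsilon n_0. \tag{9}
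$$

Also, $W:=1\vee\sup_nw(n)\le C_\varepsilon T^{(1-\varepsilon)/2}$.

In eligible rounds, let $B_t$ indicate $\{\max_kX_{t,k}<\theta\}$ and let $G_t$ indicate $\{a_t=j,\ X_{t,j}\ge\theta\}$. In all other rounds set both to zero. The two events are disjoint. Put $q=\mathbb P_t(\max_{k\ne j}X_{t,k}<\theta)$. In an eligible round, conditional independence of the samples gives

$$
\mathbb E_tB_t=\Phi(z)q\le w(n)\bar\Phi(z)q\le w(n)\,\mathbb E_tG_t .
$$

This is the comparison of [1]. Take $\lambda=1/(4W)$. On $[0,1]$ we have $e^x-1\le2x$ and $1-e^{-x}\ge x/2$. Therefore

$$
\mathbb E_t\exp\big(\lambda B_t-4\lambda w(n)G_t\big)\le1+2\lambda\,\mathbb E_tB_t-2\lambda w(n)\,\mathbb E_tG_t\le1.
$$

Each round with $G_t=1$ increases the pull count of $j$, so $\sum_tw(n_{t,j})G_t\le\sum_nw(n)$. By Ville's inequality, $\sum_tB_t\le4\sum_nw(n)+4Wu$ with probability at least $1-e^{-u}$. Now apply (9) and the bound on $W$. □

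**Lemma 4 (Regret in terms of the noise).** *Let $\kappa=v/[2\sigma_0(1-\varepsilon)(1-2\varepsilon)]$. Fix an integer $\ell_0\ge0$ and $u\ge0$. With probability at least $1-2e^{-u}$, all $T>K$ satisfy*

$$
\begin{aligned}
R(T)\le{}&(1+\varepsilon)^2\kappa\sqrt{KT}\Big(\sum_{\ell\le\ell_0}V_\ell+4\varepsilon^{-3/2}\max_{\ell>\ell_0}V_\ell\Big)\\
&+C_\varepsilon\Big(\sqrt{vTU}+K\beta_T+\sqrt{KT}+T^{(1-\varepsilon)/2}u\Big).
\end{aligned}
$$

*Here $\ell$ ranges over $1,\dots,m$, and an empty sum or maximum is zero.*

**Proof of Lemma 4.** Apply Lemma 3 with $\theta=\theta_\ell$, $h=\varepsilon g_\ell$, and $u+5\ln T$ in place of $u$. Do this for every $T>K$, every arm $j$, every level $\ell$ and every $\tau\le T$. For each $T$ there are at most $T^3$ choices. So all the conclusions hold together, except on an event of probability at most $e^{-u}\sum_{T\ge3}T^{-2}\le e^{-u}$. Outside this event we may choose $j$ and $\tau$ after seeing the whole trajectory.

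Fix $\ell$. Put $y_\ell=(1-2\varepsilon)g_\ell$ and $\tau_\ell=K\kappa^2V_\ell^2/g_\ell^2$. Let $j$ be an arm attaining the minimum in $V_\ell$. We have

$$
\theta_\ell+\varepsilon g_\ell=\mu_*-d_{\ell-1}-y_\ell\le\mu_j-y_\ell.
$$

Hence every $t>K$ satisfies

$$
n_{t,j}(\theta_\ell+\varepsilon g_\ell-\hat\mu_{t,j})\le-S_{t,j}-y_\ell n_{t,j}\le\frac{vV_\ell}{2y_\ell}=(1-\varepsilon)\sigma_0\sqrt{\tau_\ell/K}.
$$

If $\tau_\ell<T$, take $\tau=\lfloor\tau_\ell\rfloor+1$. All rounds $t>K$ in $[\tau,T]$ are then eligible, and at most $\tau_\ell$ rounds precede $\tau$. If $\tau_\ell\ge T$, use $N_\ell(T)\le T$. In both cases,

$$
N_\ell(T)\le(1+\varepsilon)(T\wedge\tau_\ell)+C_\varepsilon\big(b_T/g_\ell+T^{(1-\varepsilon)/2}(u+\ln T)\big).
$$

Multiply by $g_\ell$ and sum over $\ell$. Since $m<K$ and $\sum_\ell g_\ell\le1$,

$$
\sum_\ell g_\ell N_\ell(T)\le(1+\varepsilon)\sum_\ell g_\ell(T\wedge\tau_\ell)+C_\varepsilon\big(Kb_T+\sqrt T+T^{(1-\varepsilon)/2}u\big). \tag{10}
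$$

For $\ell\le\ell_0$ we use $g_\ell(T\wedge\tau_\ell)\le g_\ell\sqrt{T\tau_\ell}=\kappa\sqrt{KT}\,V_\ell$.

For $\ell>\ell_0$, put $V_*=\max_{\ell>\ell_0}V_\ell$ and $H=2K\kappa^2V_*^2/\varepsilon$. From $\varepsilon d_\ell/2\le g_\ell\le d_\ell$ we get $g_\ell(T\wedge\tau_\ell)\le(Td_\ell)\wedge(H/d_\ell)$. Split the sum at $d_\ell=\sqrt{H/T}$. Each part is dominated by a geometric series with first term $\sqrt{HT}$ and ratio $1/(1+\varepsilon)$. Therefore

$$
\sum_{\ell>\ell_0}g_\ell(T\wedge\tau_\ell)\le\frac{2(1+\varepsilon)}{\varepsilon}\sqrt{HT}\le4\varepsilon^{-3/2}\kappa\sqrt{KT}\,V_*.
$$

Insert these two estimates into (10), and combine the result with (8) and Lemma 2. □

**Proof of Theorems 1 and 2.** For $T\le K$ we have $R(T)\le T\le\sqrt{KT}$, so consider $T>K$. Take $\ell_0=\lceil4\varepsilon^{-5/2}\rceil$. We claim that each of the following fails with probability at most $e^{-u}$:

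$$
U\le2(K+u),\qquad\sum_{\ell\le\ell_0}V_\ell\le\frac{u+\ell_0\ln(1/\varepsilon)}{1-\varepsilon},\qquad\max_{\ell>\ell_0}V_\ell\le1+\frac u{\ell_0}. \tag{11}
$$

The first follows from (7) with $\omega=1/2$. For the second, use $V_\ell\le D^-_{j_{\ell-1}}((1-2\varepsilon)g_\ell)$, and apply (7) with $\omega=1-\varepsilon$ to the distinct arms $j_{\ell-1}$.

For the third, $V_\ell$ is a minimum over $\ell$ distinct arms, so (6) gives $\mathbb P(V_\ell>x)\le e^{-\ell x}$. The failure probability is thus at most

$$
\sum_{\ell>\ell_0}e^{-\ell(1+u/\ell_0)}\le e^{-u}\sum_{\ell\ge1}e^{-\ell}\le e^{-u}.
$$

Under (11),

$$
\sum_{\ell\le\ell_0}V_\ell+4\varepsilon^{-3/2}\max_{\ell>\ell_0}V_\ell\le\Big(\frac1{1-\varepsilon}+\varepsilon\Big)u+C_\varepsilon .
$$

Next, $\sqrt v\le M$. Applying the AM–GM inequality to $\sqrt{vu}=\sqrt{\sigma_0\cdot vu/\sigma_0}$ gives

$$
C_\varepsilon\sqrt{vTU}\le C_\varepsilon'M\sqrt{KT}+\varepsilon\frac v{2\sigma_0}\sqrt{KT}\,u .
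$$

By Lemma 4, with probability at least $1-5e^{-u}$, all $T>K$ therefore satisfy

$$
R(T)\le C_\varepsilon\big(M\sqrt{KT}+K\beta_T\big)+\Big(f(\varepsilon)\frac v{2\sigma_0}\sqrt{KT}+C_\varepsilon T^{(1-\varepsilon)/2}\Big)u,
$$

where

$$
f(\varepsilon)=\frac{(1+\varepsilon)^2}{(1-\varepsilon)(1-2\varepsilon)}\Big(\frac1{1-\varepsilon}+\varepsilon\Big)+\varepsilon .
$$

Since $f(\varepsilon)\to1$ as $\varepsilon\to0$, we can choose $\varepsilon$ with $f(\varepsilon)\le1+\alpha$. Set $\gamma_\alpha=\varepsilon/2$ and replace $u$ by $u+\ln5$. The term $K\beta_T$ equals $\sigma_0\sqrt{KT}$ for TS-NVI and $\sigma_0\sqrt{KT\ln T}$ for TS-VI. This proves (3) and Theorem 2.

With $\alpha=1$, bound (3) gives $\mathbb P(Q>C'M(1+u))\le e^{-u}$ for an absolute constant $C'$. For $x\ge2C'M$, take $u=x/(2C'M)$ to obtain (4). □

**Proof of Proposition 1.** Kingman's inequality [10] states that i.i.d. centered variables $\zeta_i$ with variance at most $\sigma^2$ satisfy

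$$
\mathbb E\sup_{n\ge0}\Big(\sum_{i\le n}\zeta_i-yn\Big)\le\frac{\sigma^2}{2y}\qquad(y>0).
$$

Take $v=\sigma^2$. Bound each $D_k^\pm(y)$ by the corresponding supremum over the entire reward sequence of arm $k$. These upper bounds are independent across arms and have mean at most $1$. Hence $\mathbb EU\le K$ and $\mathbb EV_1\le1$. Markov's inequality and independence give $\mathbb P(V_\ell>x)\le x^{-\ell}$. It follows that

$$
\mathbb E\max_\ell V_\ell\le1+2+\int_2^\infty\sum_{\ell\ge2}x^{-\ell}\,dx\le4 .
$$

Apply Lemma 4 with $\varepsilon=1/4$ and $\ell_0=0$. It gives $\mathbb P(Q>\Xi+Cu)\le2e^{-u}$ for all $u\ge0$, where

$$
\Xi=C\Big(1+\sigma_0+\sigma\sqrt{U/K}+\frac{\sigma^2}{\sigma_0}\max_\ell V_\ell\Big).
$$

Thus $\mathbb EQ\le\mathbb E\,\Xi+2C$. The claim follows because $\sigma\le\sigma_0+\sigma^2/\sigma_0$. □

**Proof of Theorem 3.** We use Lévy's extension of the Borel–Cantelli lemma [17, Theorem 12.15]. It says that for events $A_t\in\mathcal F_t$, the following holds almost surely. If $\sum_t\mathbb P_t(A_t)<\infty$, then only finitely many $A_t$ occur. Otherwise $\sum_{t\le T}\mathbb 1_{A_t}\sim\sum_{t\le T}\mathbb P_t(A_t)$.

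The statements below hold almost surely, and implicit constants may depend on the instance and the trajectory. Let $p_{t,k}=\mathbb P_t(a_t=k)$, and let $s(t,n)=b_t/(n\sqrt{2L(t,n)})$ be the sampling standard deviation. For both policies $n^2L(t,n)$ increases on $1\le n\le t$, so $s(t,n)$ decreases there. For TS-NVI, $2L(t,n)=\ln t+O(1)$ when $n$ is of order $\sqrt t$. Consequently, for both policies, any fixed $c>0$ and any sub-optimal arm $k$,

$$
\frac{\Delta_k}{s(t,c\beta_t/\Delta_k)}=(c+o(1))\sqrt{\ln t}. \tag{12}
$$

*Consistency.* By Lemma 1, $D_k^\pm(y)<\infty$ for all $k$ and all rational $y\in(0,1]$. So the empirical means are bounded, and $\hat\mu_{t,k}\to\mu_k$ if $n_{t,k}\to\infty$. Each sample falls below its own empirical mean with probability $1/2$. Therefore

$$
p_{t,k}\ge2^{1-K}\,\bar\Phi\Big(\frac{\max_j\hat\mu_{t,j}-\hat\mu_{t,k}}{s(t,n_{t,k})}\Big). \tag{13}
$$

If $n_{t,k}$ stayed bounded, then $s(t,n_{t,k})\to\infty$ and $\sum_tp_{t,k}=\infty$, contradicting Lévy's lemma. Hence every arm is pulled infinitely often and every empirical mean converges to its true mean. Also, $n_{T+1,k}\sim\sum_{t\le T}p_{t,k}$.

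*Lower bound.* Fix a sub-optimal arm $k$ and $c\in(0,1)$. By (12) and (13), all large $t$ with $n_{t,k}\le c\beta_t/\Delta_k$ satisfy

$$
p_{t,k}\ge t^{-c^2/2+o(1)}\ge t^{-c/2}.
$$

Suppose that $n_{T+1,k}\le c^2\beta_T/\Delta_k$ for arbitrarily large $T$. Since $\beta_{cT}/\beta_T\to\sqrt c>c$, the last display then applies to all $t\in[cT,T]$. So $\sum_{t\le T}p_{t,k}=\Omega(T^{1-c/2})$ along these $T$. This contradicts $n_{T+1,k}=O(\beta_T)$. Letting $c\uparrow1$ gives $\liminf_Tn_{T+1,k}\Delta_k/\beta_T\ge1$.

*Upper bound.* By Theorems 1 and 2, $\sup_{T>K}R(T)/\beta_T$ is integrable, and hence finite. The sub-optimal arms thus have $o(t)$ pulls. For all large $t$, some optimal arm $j=j(t)$ therefore has $n_{t,j}\ge t/(2K)$, so that $s(t,n_{t,j})=O(t^{-1/2})$.

Fix $c>1$, choose $\zeta\in(0,1)$ with $c(1-\zeta)>1$, and put $\theta=\mu_*-\zeta\Delta_k$. For all large $t$ with $n_{t,k}\ge c\beta_t/\Delta_k$, equation (12) gives

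$$
p_{t,k}\le\mathbb P_t(X_{t,j}<\theta)+\mathbb P_t(X_{t,k}\ge\theta)\le e^{-\Omega(t)}+t^{-c^2(1-\zeta)^2/2+o(1)}=o(t^{-1/2}).
$$

By Lévy's lemma, only $o(\sqrt T)$ of the events $\{a_t=k,\ n_{t,k}\ge c\beta_t/\Delta_k\}$ occur up to time $T$. The other pulls of arm $k$ number at most $c\beta_T/\Delta_k+1$. Letting $c\downarrow1$ completes the proof of almost sure convergence.

Finally, $n_{T+1,k}\Delta_k\le R(T)$, so dominated convergence gives convergence in $L^1$. □

**Proof of Theorem 4.** (i) Fix $\Delta\in(c,1/2]$ and let $\mu=(0,-\Delta,\dots,-\Delta)$. For each $T$, some arm $k\ne1$ satisfies

$$
\mathbb E_\mu n_{T+1,k}\le\frac{(\rho+o(1))\sqrt T}{(K-1)\Delta}.
$$

Obtain $\mu'\in\Gamma$ by raising the mean of arm $k$ to $\Delta$. By the chain rule, the relative entropy between the laws of the first $T$ rounds is

$$
\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})=\frac{2\Delta^2}{\sigma^2}\,\mathbb E_\mu n_{T+1,k}\le\frac{2\Delta(\rho+o(1))\sqrt T}{(K-1)\sigma^2}.
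$$

Let $A=\{n_{T+1,k}\le T^{3/4}\}$. Markov's inequality gives $\mathbb P_\mu(A)\to1$. The data-processing inequality gives

$$
\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})\ge\mathbb P_\mu(A)\ln\frac1{\mathbb P_{\mu'}(A)}-\ln2 .
$$

On $A$, the regret under $\mu'$ is at least $\Delta(T-T^{3/4})$, which exceeds $cT$ for large $T$. Combine the last two displays and let $\Delta\downarrow c$ to obtain (5).

(ii) By Theorem 3, $\lim_T\mathbb ER(T)/\sqrt T\le(K-1)\sigma_0/\sqrt K=\rho$ for every $\mu\in\Gamma$. So part (i) applies.

Here $v=\sigma^2$. Since $R(T)\le T$, only horizons $T>Kx^2$ can cause $Q>x$. At these horizons, (3) implies

$$
\frac{R(T)}{\sqrt{KT}}\le C_\alpha M+\Big((1+\alpha)\frac{\sigma^2}{2\sigma_0}+C_\alpha x^{-2\gamma_\alpha}\Big)u .
$$

For large $x$, choose $u$ so that the right side equals $x$. Then $\mathbb P(Q>x)\le e^{-u}$. Letting $x\to\infty$ and then $\alpha\downarrow0$ gives

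$$
\limsup_{x\to\infty}\frac1x\ln\sup_{\mu\in\Gamma}\mathbb P(Q>x)\le-\frac{2\sigma_0}{\sigma^2}. \tag{14}
$$

Now $\{R(T)>cT\}\subseteq\{Q>c\sqrt{T/K}\}$ and $\sigma_0/\sqrt K=\rho/(K-1)$. Hence (14) supplies the upper bound that matches (5). Conversely, take $T=\lceil Kx^2/c^2\rceil$. The same inclusion and (5) then supply the lower bound that matches (14). □
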